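# The maximum common edge subgraph problem: The integrality gap of the oriented relaxation on forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahiense, Manić, Piva and de Souza formulated the Maximum Common Edge Subgraph Problem (MCES) with variables that assign edges to edges. We ask whether such a model becomes exact, in relative terms, on large forests. With the cuts used by those authors it does not: a ratio of 10/9 persists on unions of paths. The answer changes when each variable also records the direction of the assignment. Let $z$ be the bound of this oriented relaxation for two forests, and let $\Delta$ be the smaller of their maximum degrees. We prove that $z$ exceeds the optimum by $O(z/\log(2z/\Delta))$, and that a solution this close to $z$ can be found in randomized polynomial time. The estimate is tight up to a constant factor for every $\Delta\ge3$. Improving its order of magnitude by any method is NP-hard, already for forests of maximum degree three.

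*Keywords:* Maximum common subgraph problem; Forests; Polyhedral combinatorics; Integrality gap

## 1. Introduction

Enumeration algorithms that measure the similarity of two graphs depend on the quality of their upper bounds. It is therefore useful to know on which inputs a linear programming bound is close to the optimum. We study this question for the following problem, which goes back to Bokhari [4].

**Maximum Common Edge Subgraph Problem (MCES):**

*Given:* two graphs $G$ and $H$, each with at least one edge.

*Find:* a graph with as many edges as possible that is isomorphic to a subgraph of $G$ and to a subgraph of $H$.

Bahiense et al. [3] proposed an integer program with one variable for each pair formed by an edge of $G$ and an edge of $H$. Several of their facets compare a star or a double star of $G$ with one of $H$. Such inequalities describe the two graphs locally as trees. This suggests a question: when the graphs really are forests, how much of the optimum does a local description determine?

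One cannot expect an exact answer from a linear program, since the MCES is NP-hard for two trees [9]. We consider the *oriented relaxation*, in which each variable of [3] is split according to the two ways of mapping one edge onto another. Denote its value by $z$, the optimum of the MCES by $\mathrm{opt}$, and the smaller of the two maximum degrees by $\Delta$. Our main result is that, over pairs of forests with $\Delta\ge3$, the worst relative gap $(z-\mathrm{opt})/z$ is

$$\Theta\left(\frac{1}{\log(2z/\Delta)}\right).$$

The constants are absolute, and the numbers of vertices play no role. In particular, the relaxation is asymptotically exact on forests whenever $\Delta=o(\mathrm{opt})$.

Oriented variables are not new. They come from the Adams–Johnson linearization of the quadratic assignment problem [1], and D'Ascenzo et al. [6] use them for the graph edit distance. Further formulations of the MCES are studied by de Gastines and Knippel [7]. For arbitrary graphs on $n$ vertices, Makarychev et al. [12] bounded the integrality ratio of the Adams–Johnson relaxation by $O(\sqrt n)$, which is nearly tight. We know of no earlier asymptotic estimate of the gap on forests.

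The closest algorithmic work is by Rautenbach and Werner [15]. For two forests of order $n$ they give a 4-approximation and, for each fixed $\varepsilon>0$, an algorithm with additive error $\varepsilon n$ and running time $O(n^{k(\varepsilon)})$. When $\Delta=o(\mathrm{opt})$, our rounding has error $o(\mathrm{opt})$ and runs in time bounded by a fixed polynomial. For maximum degree three, we show that its error has the best order possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our bound does not improve on [15] when $\Delta$ is comparable to $\mathrm{opt}$.

Section 2 recalls the model of [3] and shows that it is not asymptotically exact on forests. Section 3 describes the oriented formulation. The upper bound on its gap is proved in Section 4, and the lower bounds in Section 5.

*Basic definitions and notations.* Graphs are finite and simple. We write $N(i)$ for the neighborhood of a vertex $i$, $\|F\|$ for the number of edges of $F$, and $tF$ for the union of $t$ disjoint copies of $F$. Logarithms are to base 2. Each component of a forest is given an arbitrary root. The *top* of a subtree is its vertex nearest to the root. If two subtrees meet, then one of them contains the top of the other. We do not require $G$ and $H$ to be connected or to have the same order, and we return to this point at the end of Section 5.

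## 2. Previous polyhedral study

In [3], the variable $y_{ik}$ indicates that $i\in V_G$ is mapped to $k\in V_H$, and $c_{ijkl}$ indicates that $ij\in E_G$ is mapped to $kl\in E_H$. The linear relaxation has nonnegative variables and reads as follows, with each constraint imposed for all admissible indices.

$$\max\ \sum_{ij\in E_G}\sum_{kl\in E_H}c_{ijkl}\tag{1}$$

$$\sum_{k\in V_H}y_{ik}\le1,\qquad \sum_{i\in V_G}y_{ik}\le1,\tag{2}$$

$$\sum_{kl\in E_H}c_{ijkl}\le\sum_{k\in V_H}y_{ik},\qquad \sum_{ij\in E_G}c_{ijkl}\le\sum_{i\in V_G}y_{ik},\tag{3}$$

$$\sum_{j\in N(i)}c_{ijkl}\le y_{ik}+y_{il},\qquad \sum_{l\in N(k)}c_{ijkl}\le y_{ik}+y_{jk}.\tag{4}$$

For $I\subseteq N(i)$ and $K\subseteq N(k)$, the star inequalities [3, Theorem 5] are

$$\sum_{j\in I}\sum_{l\in K}c_{ijkl}\le\min\{|I|,|K|\}\,y_{ik}+\min\Big\{\sum_{l\in K}y_{il},\ \sum_{j\in I}y_{jk}\Big\}.\tag{5}$$

For triangle-free graphs, the inequality of [3, Theorem 11] associated with $ij\in E_G$ and $k\in V_H$ is

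$$\sum_{pl\in E_H}c_{ijpl}\le\sum_{l\in N(k)}y_{jl}+\sum_{u:\,N(u)\not\subseteq N(k)}y_{iu}.\tag{6}$$

The other cuts used by the algorithm of [3] apply only if one of the graphs has a cycle or a vertex of degree at least three. They are thus absent from the next example.

**Theorem 1.** *Let $t\ge3$. Let $G$ consist of $4t$ paths on three vertices and $H$ of $3t$ paths on four vertices. Then $\mathrm{opt}\le6t$. However, there is a point of value $20t/3$ that satisfies (2)–(6), also with the roles of $G$ and $H$ exchanged.*

**Proof.** A common subgraph uses at most two edges of each component of $H$, so $\mathrm{opt}\le6t$.

We give the point in units of $1/(36t)$. Put $c_{ijkl}=4$ if $kl$ is the middle edge of its path, and $c_{ijkl}=3$ otherwise. Define $y$ by the following table.

| $y_{ik}$ | $k$ inner | $k$ leaf |
|---|---|---|
| $i$ inner | 5 | 1 |
| $i$ leaf | 2 | 4 |

The value is $8t(3t\cdot4+6t\cdot3)/(36t)=20t/3$. Constraints (2) hold with equality, and the left-hand sides of (3) are at most $32/36$. The first family in (4) reads $6\le6$, $8\le10$, $3\le6$ or $4\le4$. The second reads $7\le7$ or $3\le5$.

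The first of the two bounds in (5) follows from (4) when $|I|\ge|K|$. The remaining nontrivial case is $|I|=1$, $|K|=2$, where it reads $7\le11$ or $7\le8$. The second bound follows from (4) when $|I|\le|K|$. For $|I|=2$, $|K|=1$, its left-hand side is at most 8 and its right-hand side is 9.

Finally, in either graph at most two vertices $u$ satisfy $N(u)\subseteq N(k)$ for a given $k$. Hence the right-hand side of (6) is at least $1-10/(36t)\ge32/36$. □

## 3. The oriented formulation

For $j\in N(i)$ and $l\in N(k)$, let $x_{ik,jl}$ indicate that $ij$ is mapped to $kl$ with $i$ going to $k$ and $j$ going to $l$. The symbols $x_{ik,jl}$ and $x_{jl,ik}$ denote the same variable. The oriented relaxation maximizes (1), with $c_{ijkl}=x_{ik,jl}+x_{il,jk}$, subject to nonnegativity, (2) and

$$\sum_{l\in N(k)}x_{ik,jl}\le y_{ik}\quad(j\in N(i)),\qquad\sum_{j\in N(i)}x_{ik,jl}\le y_{ik}\quad(l\in N(k))\tag{7}$$

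for all $i\in V_G$ and $k\in V_H$. Its value $z$ satisfies $z\ge\mathrm{opt}\ge\Delta$.

**Lemma 1.** *Constraints (7) imply (3), (4) and (5).*

**Proof.** Summing the first family in (7) over $k$, or the second over $i$, gives (3). Each inequality in (4) is the sum of two inequalities from (7). In (5), the terms $x_{ik,jl}$ add up to at most $\min\{|I|,|K|\}y_{ik}$. The terms $x_{il,jk}$ add up to at most $y_{il}$ for fixed $l$, and to at most $y_{jk}$ for fixed $j$. □

From now on $G$ and $H$ are forests. A *piece* $\varphi$ is an isomorphism from a subtree $G_\varphi$ of $G$ onto a subtree $H_\varphi$ of $H$. We put $\|\varphi\|=\|G_\varphi\|$. Given nonnegative weights $\lambda_\varphi$, the *load* of a vertex is the total weight of the pieces that contain it. The weights form a *fractional packing* if all loads in $G$ and $H$ are at most one. The *value* of the packing is $\sum_\varphi\lambda_\varphi\|\varphi\|$.

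The next lemma is a polyhedral version of the classical matching recursion for subtrees [13].

**Lemma 2.** *For two forests, $z$ is the maximum value of a fractional packing. An optimal packing can be computed in polynomial time.*

**Proof.** The incidence vector of a piece satisfies (7). So every fractional packing gives a feasible point of the same value.

Conversely, let $(x,y)\ne0$ be a nonnegative solution of (7). If $y_{ik}>0$, the matrix $(x_{ik,jl}/y_{ik})_{j,l}$ is a convex combination of matchings between $N(i)$ and $N(k)$. Call these matchings *admissible* at $(i,k)$. Each of them uses only positive entries and covers every row and column of sum one. Every positive entry lies in one of them.

Start from a pair $(i,k)$ with $y_{ik}>0$ and add the pairs of an admissible matching. Whenever $(j,l)$ has been reached from $(j',l')$, we have $y_{jl}>0$. We then choose an admissible matching at $(j,l)$ that contains $(j',l')$ and add its other pairs. The process moves away from the starting pair in both forests, so it repeats no vertex and ends with a piece.

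The incidence vector of this piece is tight for every inequality, among (7) and the nonnegativity constraints, that is tight at $(x,y)$. Subtract the largest multiple of it that keeps these inequalities valid. At least one more becomes tight, so the zero vector is reached after polynomially many steps. Each multiple equals a current slack, so denominators do not grow. By (2), the multiples form a fractional packing. □

## 4. An upper bound on the integrality gap

Fix an integer $s\ge2$. A tree or a piece is *small* if it has at most $s$ vertices. Let $\mathcal T$ be the set of isomorphism types of small trees with at least one edge. Counting plane trees gives $|\mathcal T|\le4^s$.

A piece $\varphi$ is a *bush* if it maps the top $i$ of $G_\varphi$ to the top $k$ of $H_\varphi$ and every component of $G_\varphi-i$ is small. We call $(i,k)$ its *hub*. The restrictions of $\varphi$ to the components of $G_\varphi-i$ are its *branches*.

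We first cut a fractional packing into small pieces and bushes. Small pieces have few types and can be rounded in $G$ and in $H$ separately. Bushes have too many types for this, so we select them through a matching between their hubs. A selected bush may displace many edges of other pieces. The main step, based on Lemmas 5 and 6, shows that these displacements cost only a constant per bush once the rest of the solution is optimized again.

Cutting forests into starlike trees, as in the first lemma, is an idea used in [11,15].

**Lemma 3.** *From any piece $\varphi$ one can delete at most $2\|\varphi\|/s$ edges so that what remains consists of small pieces and at most $\|\varphi\|/s$ bushes.*

**Proof.** While $G_\varphi$ is not small, take a lowest vertex $i$ with more than $s$ descendants in $G_\varphi$, counting $i$ itself. Split off these descendants by deleting the edge from $i$ to its parent, if the piece contains that edge. The part split off has at least $s$ edges, and its components after removing $i$ are small.

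If one of its edges is mapped to the edge joining $\varphi(i)$ to its parent in $H$, delete that edge too, which releases a small piece. What is left of the part is a bush with hub $(i,\varphi(i))$. □

Let $z_s(G,H)$ be the maximum value of a fractional packing of small pieces. The next proof matches small components by counting their types, as in [14,15].

**Lemma 4.** *For any two forests, one can sample a common subgraph whose expected number of edges is at least $(1-5/s)\,z_s-4s^516^s$. The running time is polynomial in the input size and in $4^s$.*

**Proof.** To separate the dual of the packing program, it suffices to find, for each $T\in\mathcal T$, a copy of minimum vertex weight in $G$ and one in $H$. This is done by dynamic programming with weighted bipartite matchings. The ellipsoid method [10] therefore gives an optimal packing $\lambda$ within the stated time. We omit pieces without edges, so the total load in each forest is at most $2z_s$.

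In $G$, repeatedly take a lowest vertex whose remaining descendants, itself included, have total load greater than $s^2$. Delete it and set aside the components below it. At most $2z_s/s^2$ vertices are deleted, and every resulting component has load at most $s^2$. Do the same in $H$, and discard all pieces through a deleted vertex. The value drops by at most $4z_s/s$. Let $m_T$ be the remaining weight of pieces of type $T$.

For $v\in V_G$, let $b_v$ be the weight of the remaining pieces $\varphi$ for which $v$ is the top of $G_\varphi$. Let $a_v$ be the weight of the other remaining pieces through $v$. Independently, each $v$ with $b_v>0$ proposes at most one piece with top $v$, choosing $\varphi$ with probability $\lambda_\varphi/(1-a_v)$. Going down from the roots, accept a proposal if its top is not yet covered in $G$.

The accepted subtrees of $G$ are disjoint. By induction on the depth, $v$ is covered from above with probability $a_v$, and this event is independent of its own proposal. Hence each $\varphi$ is accepted with probability $\lambda_\varphi$. The number $X_T$ of accepted subtrees of type $T$ thus has mean $m_T$.

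Since $a_v+b_v\le1$, the probability that $v$ makes a proposal is at most $a_v+b_v$. In a component of load $\ell\le s^2$, the number of proposals therefore has second moment at most $\ell+\ell^2\le2s^2\ell$. Different components are independent, so $\operatorname{Var}X_T\le4s^2z_s$.

Run the same procedure in $H$, with tops taken in $H$, to get numbers $Y_T$. Pairing subtrees of equal type gives a common subgraph with $\sum_T\|T\|\min\{X_T,Y_T\}$ edges. The variance bounds give $\mathbb E\min\{X_T,Y_T\}\ge m_T-4s\sqrt{z_s}$. So the further expected loss is at most

$$4s^24^s\sqrt{z_s}\le z_s/s+4s^516^s.\qquad\square$$

We next bound $z_s$ from below by prices that change little when an edge is deleted. Functions on $\mathcal T$ are given the value zero on the one-vertex tree. We call $\pi:\mathcal T\to\mathbb R$ a *tariff* if

$$0\le\pi(T)-\pi(T')-\pi(T'')\le1\tag{8}$$

whenever $T'$ and $T''$ are the components obtained by deleting an edge from $T\in\mathcal T$. A tariff satisfies $0\le\pi(T)\le\|T\|$, and $\bar\pi(T)=\|T\|-\pi(T)$ is again a tariff.

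For a forest $F$ and a nonnegative function $p$ on $\mathcal T$, let $\Phi_p(F)$ be the largest total $p$-value of a family of disjoint small subtrees of $F$. The following lemma is in the spirit of Kantorovich–Rubinstein duality.

**Lemma 5.** *For any two forests $G$ and $H$ there is a tariff $\pi$ with $\Phi_\pi(G)+\Phi_{\bar\pi}(H)\le z_s(G,H)$.*

**Proof.** A family of disjoint small subtrees has a *count vector* in $\mathbb Z^{\mathcal T}$, which lists the number of its members of each type. Let $A$ and $B$ be the convex hulls of the count vectors in $G$ and in $H$. Put

$$\mu=\min_\pi\big(\Phi_\pi(G)+\Phi_{\bar\pi}(H)\big)=\min_\pi\max_{a\in A,\,b\in B}(\pi\cdot a+\bar\pi\cdot b).$$

The tariffs form a nonempty rational polytope. By the minimax theorem, there are rational $a\in A$ and $b\in B$ with

$$\mu=\sum_Tb_T\|T\|+\min_\pi\pi\cdot(a-b).$$

For a pair $\sigma=(T,e)$, with $e$ an edge of $T$, write (8) as $0\le\pi\cdot d_\sigma\le1$. Linear programming duality gives rational $u,w\ge0$ such that

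$$b=a-\sum_\sigma u_\sigma d_\sigma+\sum_\sigma w_\sigma d_\sigma,\qquad\mu=\sum_Tb_T\|T\|-\sum_\sigma w_\sigma.\tag{9}$$

Choose a positive integer $r$ such that $ru$ and $rw$ are integral and each of $ra$ and $rb$ is a sum of $r$ count vectors of the respective forest. Then there are subgraphs $X\subseteq rG$ and $Y\subseteq rH$ with small components and count vectors $ra$ and $rb$.

In the rest of the proof we ignore isolated vertices and keep an unlimited supply of them. Let $Z$ be the forest that has, for each $\sigma=(T,e)$, $ru_\sigma$ copies of $T$ and $rw_\sigma$ copies of $T-e$. Delete $e$ from each copy of the first kind and insert it into each copy of the second kind. By (9), this turns $X\cup Z$ into a forest isomorphic to $Y\cup Z$.

Repeating the operation $t$ times turns $tX\cup Z$ into $tY\cup Z$ with $tr\sum_\sigma w_\sigma$ insertions. Consider the edges of the final $tY$ that were never inserted and did not belong to the initial $Z$. They form a common subgraph of $tX$ and $tY$ with at least $tr\mu-\|Z\|$ edges.

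Each component of this subgraph lies in one copy of $G$ and in one copy of $H$, so it defines a small piece. Giving each component the weight $1/(tr)$ yields a fractional packing. Hence $z_s\ge\mu-\|Z\|/(tr)$, and we let $t\to\infty$. □

A *rounded tariff* is a function $p=\lfloor s\pi\rfloor/s$, where $\pi$ is a tariff. There are at most $s^{2|\mathcal T|}$ of them. By (8), they satisfy

$$p(T)\le p(T')+p(T'')+2.\tag{10}$$

For a vertex $v$ of a rooted forest $F$, let $F_v$ be the subtree formed by $v$ and its descendants. The *price* of $v$ under $p$ is

$$\alpha_v=\Phi_p(F_v)-\Phi_p(F_v-v).$$

We write $\alpha(S)$ for the sum of the prices of the vertices of $S$.

**Lemma 6.** *For every rounded tariff $p$, the following hold.*

*(a) $0\le\alpha_v\le s$ for every vertex $v$.*

*(b) $\alpha(S)\ge p(S)$ for every small subtree $S$.*

*(c) If $F'$ is obtained from $F$ by removing the vertices of $m$ disjoint subtrees, then $\Phi_p(F')\ge\alpha(F')-2m$.*

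**Proof.** Removing $v$ destroys at most one member of a family, and that member is worth at most $s$. This gives (a).

Since $\Phi_p$ is additive over components, induction gives $\alpha(F_v)=\Phi_p(F_v)$. If $S$ is small and has top $v$, then $F_v-S$ is a disjoint union of trees of the form $F_w$. Hence $\alpha(F_v)\ge p(S)+\alpha(F_v-S)$, which is (b).

For (c), let $Q$ be a component of $F'$ with top $v$. It is obtained from $F_v$ by removing the trees $F_i$, where $i$ ranges over the removed vertices whose parent is in $Q$. Let $m_Q$ be the number of these vertices. Each is the top of a removed subtree, so $\sum_Qm_Q\le m$.

Take an optimal family in $F_v$ and delete the $m_Q$ edges that join these vertices to $Q$. By (10), its value drops by at most $2m_Q$. The members that now lie in $F_i$ are worth at most $\Phi_p(F_i)=\alpha(F_i)$. So those that lie in $Q$ are worth at least $\alpha(Q)-2m_Q$. Summing over $Q$ proves (c). □

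The tariff of Lemma 5 will depend on the selected bushes. We therefore need one selection that is good for all rounded tariffs at once. We use the method of Arora et al. [2], which breaks alternating paths into short segments; see also [5]. We include a proof of the version we need.

**Lemma 7.** *There is a constant $C_0$ with the following property. Let $\lambda$ be a rational fractional matching of a bipartite multigraph. Let $w$ be edge weights in $(0,W]$ with $w\cdot\lambda\le\Lambda$, and let $0<\eta\le1$. Let $\mathcal F$ be a set of at most $J$ functions on the edges, each satisfying $|g|\le w$. If*

$$\Lambda\ge C_0W\eta^{-3}\log(2J),$$

*then one can sample, in polynomial time and without knowing $\mathcal F$, a matching $M$ such that, with probability at least $3/4$,*

$$|g(M)-g\cdot\lambda|\le\eta\Lambda\quad\text{for all }g\in\mathcal F.$$

**Proof.** Add $w$ to $\mathcal F$. Round $\lambda$ down to multiples of $2^{-t_0}$, where $t_0$ is logarithmic in the number of edges and large enough that $w\cdot\lambda$ changes by at most $\eta\Lambda/2$.

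For $t=t_0,\dots,1$, step $t$ turns multiples of $2^{-t}$ into multiples of $2^{1-t}$. Put $\eta_t=\eta/(8t^2)$, and call the step *successful* if it changes each $g\cdot\lambda$ by at most $2\eta_t\Lambda$. We have $\sum_t2\eta_t<\eta/2$, so it suffices that all steps are successful. In analyzing step $t$ we assume that the earlier steps were successful, so that $w\cdot\lambda\le2\Lambda$.

Call an edge *odd* if its value is an odd multiple of $2^{-t}$. The odd edges have total weight at most $2^{t+1}\Lambda$. Pair them up at every vertex, leaving at most one unpaired. This decomposes them into open trails and closed trails of even length.

Split each trail into blocks of $\ell=\lceil2/\eta_t\rceil$ consecutive edges and a shorter remainder. In each full block, lower the value of an edge of minimum weight by $2^{-t}$ and remove it from the trail. This changes each $g\cdot\lambda$ by at most $2\Lambda/\ell\le\eta_t\Lambda$. It leaves segments with fewer than $3\ell$ edges, where a short closed trail counts as one segment. Along each segment, add and subtract $2^{-t}$ alternately, choosing the first sign independently and uniformly.

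No pair of edges raises the load of its common vertex. A vertex with an unpaired edge had load at most $1-2^{-t}$. So we still have a fractional matching.

For a fixed $g$, the contributions of the segments have absolute values at most $3\ell W2^{-t}$, and these absolute values add up to at most $2\Lambda$. By Hoeffding's inequality and $\ell\le3/\eta_t$, the total contribution exceeds $\eta_t\Lambda$ in absolute value with probability at most

$$2\exp\big(-2^t\eta_t^3\Lambda/(36W)\big).$$

For $C_0$ large enough, this is at most $2(2J)^{-t-4}$ for every $t\ge1$. Summing over the functions and over $t$ gives at most $1/4$. □

**Theorem 2.** *There is an absolute constant $C$ such that every two forests, each with at least one edge, satisfy*

$$z-\frac{C\,z}{\log(2z/\Delta)}\le\mathrm{opt}\le z.\tag{11}$$

*A randomized polynomial time algorithm finds, with probability at least $1/2$, a common subgraph that meets the lower bound.*

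**Proof.** Let $C_1$ be a sufficiently large constant, and let $s$ be the largest integer with $z/\Delta\ge C_117^s$. If $s<26$, the lower bound in (11) is nonpositive for a suitable $C$. We thus assume $s\ge26$, and then $s=\Omega(\log(2z/\Delta))$.

By Lemmas 2 and 3, we obtain a fractional packing $\lambda$ of value between $(1-2/s)z$ and $z$. It consists of a family of small pieces and a family $\mathcal B$ of bushes, and $\mathcal B$ has total weight at most $z/s$. We omit pieces without edges.

*Selecting the bushes.* Given two rounded tariffs $p$ and $q$, let $\alpha$ be the prices in $G$ under $p$ and $\beta$ the prices in $H$ under $q$. For any piece, define

$$g_{p,q}(\varphi)=\|\varphi\|-\alpha(G_\varphi)-\beta(H_\varphi).$$

Regard a bush with hub $(i,k)$ as an edge between $i$ and $k$. The restriction of $\lambda$ to $\mathcal B$ is then a fractional matching. A bush has at most $s\Delta$ edges, and Lemma 6(a) gives $|g_{p,q}(\varphi)|\le4s\|\varphi\|$ on $\mathcal B$.

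Apply Lemma 7 to all functions $g_{p,q}$ and the constant function 1, with

$$w(\varphi)=4s\|\varphi\|,\qquad W=4s^2\Delta,\qquad\Lambda=4sz,\qquad\eta=1/(4s^2).$$

Here $\log(2J)=O(s4^s)$. The hypothesis of the lemma asks that $z/\Delta$ be at least a constant times $s^84^s$, which holds by the choice of $C_1$. With probability at least $3/4$ we get a set $M$ of bushes whose hubs form a matching and which satisfies

$$|M|\le\frac{2z}s,\qquad g_{p,q}(M)\ge\sum_{\varphi\in\mathcal B}\lambda_\varphi g_{p,q}(\varphi)-\frac zs\quad\text{for all }p,q.\tag{12}$$

We assume from now on that (12) holds.

*Making the bushes disjoint.* Process the bushes by nondecreasing depth of their tops in $G$, keeping the processed ones disjoint in $G$. If the next bush has top $i$ and meets a processed bush, then that bush contains $i$. So there is at most one such bush. Its top is different from $i$, and the whole intersection lies in its branch through $i$. Remove this branch from it.

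Afterwards do the same in $H$. We remove at most $2|M|$ branches in all and obtain a set $M'$ of $|M|$ bushes that are disjoint in both forests. Let $e(M')$ be their total number of edges. Let $G'$ and $H'$ be the forests left when their vertices are removed.

*Estimating the remainder.* Take the tariff $\pi$ given by Lemma 5 for $G'$ and $H'$. Let $p$ and $q$ be the roundings of $\pi$ and $\bar\pi$. Let $\alpha$, $\beta$ and $g=g_{p,q}$ be defined as above, in the original forests $G$ and $H$.

We have $p(T)+q(T)\ge\|T\|-1/s$. So, by Lemma 6(b), $g(\psi)\le1/s$ for every small piece $\psi$. The small pieces have total weight at most $z$, prices are nonnegative, and loads are at most one. Hence

$$\Big(1-\frac2s\Big)z\le\sum_\varphi\lambda_\varphi\|\varphi\|\le\alpha(G)+\beta(H)+\sum_{\varphi\in\mathcal B}\lambda_\varphi g(\varphi)+\frac zs.\tag{13}$$

Removing a branch $\psi$ from a bush lowers its $g$-value by $1+g(\psi)\le2$. Thus $g(M')\ge g(M)-4|M|$. Using Lemma 5, Lemma 6(c), and then (12) and (13), we obtain

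$$\begin{aligned}
e(M')+z_s(G',H')&\ge e(M')+\Phi_p(G')+\Phi_q(H')\\
&\ge e(M')+\alpha(G')+\beta(H')-4|M|\\
&=\alpha(G)+\beta(H)+g(M')-4|M|\\
&\ge\alpha(G)+\beta(H)+g(M)-8|M|\\
&\ge(1-20/s)\,z.
\end{aligned}$$

Finally, apply Lemma 4 to $G'$ and $H'$ and add the bushes of $M'$. The resulting common subgraph has expected size at least

$$(1-25/s)z-4s^516^s\ge(1-26/s)z,$$

again by the choice of $C_1$. This proves (11).

The size never exceeds $z$. By Markov's inequality, it is at least $(1-78/s)z$ with probability at least $2/3$, given (12). The overall success probability is thus at least $1/2$. The algorithm never computes a tariff, and $4^s\le z\le|E_G|$, so it runs in polynomial time. □

## 5. Lower bounds

One construction shows both that Theorem 2 is tight and that its error is hard to improve. Consider a formula in conjunctive normal form in which each clause has at least two distinct literals and each literal occurs in at most five clauses. Let $\nu$ be the total number of variables and clauses, and let $b=\lceil\log\nu\rceil$. Assign distinct words $\omega\in\{1,2\}^b$ to the variables and clauses.

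The *key* with word $\omega$ and tail length $h$ is the following tree. Take a path from a vertex $\tau$, the *tip*, through marked vertices $u_0,u_1,\dots,u_{b+1}$, ending at $u_{b+1}$. The successive distances along $\tau,u_0,\dots,u_{b+1}$ are $h,3,\omega_1,\dots,\omega_b$. Then add leaves so that every marked vertex has degree three. The *tail* is the path from $u_0$ to $\tau$. We use $h=4$ for clause keys and $h=2b+29$ for variable keys.

Fix a positive integer $m$. The forest $G$ has the following components.

- For each variable, one tree made of $m$ copies of its key with their tips identified.
- For each clause, $m$ separate copies of its key.

The forest $H$ has one component for each literal, called its *host*. The host consists of $m$ copies of the key of the variable, called *arms*, with their tips identified in a *center*. To every arm we attach the key of each clause that contains the literal. The tips of these clause keys are identified with distinct vertices of the tail of the arm, chosen among those at distance $4,8,12,16,20$ from $u_0$. We call these vertices *sockets*.

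Both forests have maximum degree $\max\{3,m\}$, and $|E_G|=\Theta(m\nu\log\nu)$.

**Lemma 8.** *These forests satisfy $z=|E_G|$. If the formula is satisfiable, then $\mathrm{opt}=|E_G|$. If every truth assignment falsifies at least $f$ clauses, then $\mathrm{opt}\le|E_G|-mf/5$.*

**Proof.** Map the tree of each variable into each of its two hosts with weight $1/2$. For each clause, choose two of its literals. Map the $t$-th copy of its key, with weight $1/2$, to its copy on the $t$-th arm of each of the two hosts. Sockets have load at most one, and all other vertices of $H$ have load at most $1/2$. This is a fractional packing of value $|E_G|$. By (2) and (3), no larger value is possible.

Given a satisfying assignment, put each variable in the host of its false literal, and the copies of each clause in the host of one of its true literals. This embeds $G$ in $H$.

For the last statement, we first determine all embeddings of a key in $H$. An embedding of a tree in a forest preserves distances. Two vertices of degree at least three in $H$ are within distance three only if they are marked vertices of the same key. So the $b+2$ marked vertices of an embedded key are mapped onto those of a single key of $H$, in the same or in the reverse order. The gap of length three excludes the reverse order. Hence the two keys have the same word, and the embedded tail leaves $u_0$ along the tail of the key of $H$.

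It follows that the tip of a clause key is mapped to a socket in the host of one of its literals. For a variable key, a path from $u_0$ that turns into a clause key has length at most $20+4+3+2b+1=2b+28$. So its tail is mapped onto the whole tail of an arm, and its tip is mapped to the center of one of the two hosts of the variable.

Now fix a solution of the MCES. Call a key of $G$ *intact* if all its edges are mapped, and *damaged* otherwise. Let $D_1$ and $D_2$ be the numbers of damaged variable keys and damaged clause keys. The keys are edge-disjoint, so at least $D_1+D_2$ edges of $G$ are not mapped.

The intact keys of a variable share their tip, so they occupy distinct arms of one host. Declare the literal of that host false. If the variable has no intact key, give it an arbitrary value. In the hosts of the false literals, exactly $D_1$ arms are not occupied by an intact variable key.

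An intact key of a falsified clause must use a socket on one of these $D_1$ arms, because all other sockets in the hosts of its literals are taken. So there are at most $5D_1$ such keys, and $mf\le5D_1+D_2\le5(D_1+D_2)$. □

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. For all integers $\Delta\ge3$ and $k\ge1$ there are two forests of maximum degree $\Delta$ with $z/\Delta=\Theta(k\log(2k))$ and*

$$\mathrm{opt}\le z-\frac{\gamma\,z}{\log(2z/\Delta)}.$$

**Proof.** Take $k$ disjoint pairs of variables and, for each pair, the four clauses that contain one literal of each variable. Every assignment falsifies $k$ clauses. With $m=\Delta$, Lemma 8 gives $z=\Theta(\Delta k\log(2k))$ and $z-\mathrm{opt}\ge\Delta k/5$. □

For the next theorem we use a result of Feige [8]. It concerns formulas in which each clause has three literals on distinct variables and each variable occurs in exactly five clauses. For some $\varepsilon>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment falsifies at least an $\varepsilon$-fraction of the clauses.

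**Theorem 4.** *There is a constant $\gamma'>0$ such that, for two forests of maximum degree three, it is NP-hard to distinguish between $\mathrm{opt}=z$ and $\mathrm{opt}\le z-\gamma'z/\log z$.*

**Proof.** Apply Lemma 8 with $m=1$ to these formulas. The construction takes polynomial time and gives $z=\Theta(\nu\log\nu)$. In the satisfiable case $\mathrm{opt}=z$. In the other case $z-\mathrm{opt}=\Omega(\nu)=\Omega(z/\log z)$. □

Thus, unless $\mathrm P=\mathrm{NP}$, no upper bound computable in polynomial time has relative error $o(1/\log z)$ on these forests. In particular, no family of cuts that can be separated in polynomial time achieves this. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm finds solutions with such an error either.

*Note:* the instances in [3] are connected and have equal order, and our examples can be put in this form. Take $m=\Delta-1$. Join the centers of $H$, by paths of length four, to vertices spaced four apart on a new path. This gives a tree of maximum degree $\Delta$, for which the proof of Lemma 8 is unchanged. Add to $G$ a vertex adjacent to one vertex of each component, and attach leaves to it until the orders agree. The new edges of $G$ raise $\mathrm{opt}$ and $z$ by at most $\Delta$. For large $k$, the gap of Theorem 3 therefore also occurs, with a smaller constant, for two trees of equal order whose smaller maximum degree is $\Delta$.

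## 6. Concluding remarks

On forests with $\Delta=o(\mathrm{opt})$, recording the direction of each edge assignment turns the model of [3] into an asymptotically exact one. For $\Delta\ge3$, Theorems 2 and 3 determine the rate of convergence up to a constant factor. The constants in our proofs are large, so the results do not predict the gap on instances of the size solved in [3].

Theorem 2 needs both graphs to be forests. Let $G$ consist of $n/3$ triangles and let $H$ be a path on $n$ vertices. The point with all $y$ equal to $1/n$ and all $x$ equal to $1/(2n)$ has value $n-1$, whereas $\mathrm{opt}\le2n/3$.

Two questions remain open. Our lower bound uses vertices of degree three, and we have not determined the order of the gap for $\Delta=2$. It would also be interesting to find the exact worst-case ratio of the unoriented relaxation (1)–(6) on forests, which is at least $10/9$ by Theorem 1.

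## References

[1] W.P. Adams, T.A. Johnson, Improved linear programming-based lower bounds for the quadratic assignment problem, in: *Quadratic Assignment and Related Problems*, DIMACS Series, vol. 16, AMS, 1994.

[2] S. Arora, A. Frieze, H. Kaplan, A new rounding procedure for the assignment problem with applications to dense graph arrangement problems, *Mathematical Programming* 92 (2002) 1–36.

[3] L. Bahiense, G. Manić, B. Piva, C.C. de Souza, The maximum common edge subgraph problem: A polyhedral investigation, *Discrete Applied Mathematics* 160 (2012) 2523–2541.

[4] S. Bokhari, On the mapping problem, *IEEE Transactions on Computers* 30 (1981) 207–214.

[5] C. Chekuri, J. Vondrák, R. Zenklusen, Multi-budgeted matchings and matroid intersection via dependent rounding, in: *Proceedings of SODA 2011*.

[6] A. D'Ascenzo, J. Meffert, P. Mutzel, F. Rossi, Enhancing graph edit distance computation: Stronger and orientation-based ILP formulations, *Proceedings of the VLDB Endowment* 18 (2025).

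[7] E. de Gastines, A. Knippel, Formulations for the maximum common edge subgraph problem, *Discrete Applied Mathematics* 346 (2024).

[8] U. Feige, A threshold of ln n for approximating set cover, *Journal of the ACM* 45 (1998) 634–652.

[9] M. Grohe, G. Rattan, G.J. Woeginger, Graph similarity and approximate isomorphism, in: *Proceedings of MFCS 2018*; arXiv:1802.08509.

[10] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[11] M. Kusumoto, Y. Yoshida, Testing forest-isomorphism in the adjacency list model, in: *Proceedings of ICALP 2014*; arXiv:1404.7060.

[12] K. Makarychev, R. Manokaran, M. Sviridenko, Maximum quadratic assignment problem: Reduction from maximum label cover and LP-based approximation algorithm, *ACM Transactions on Algorithms* 10 (2014); arXiv:1403.7721.

[13] D.W. Matula, Subtree isomorphism in $O(n^{5/2})$, *Annals of Discrete Mathematics* 2 (1978) 91–106.

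[14] I. Newman, C. Sohler, Every property of hyperfinite graphs is testable, *SIAM Journal on Computing* 42 (2013) 1095–1112.

[15] D. Rautenbach, F. Werner, Largest common subgraph of two forests, arXiv:2403.03696, 2024.
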